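# The Discount Homotopy for Static Output-Feedback Linear Quadratic Regulators Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Agazzi showed that policy gradient with a slowly increased discount factor solves the Linear Quadratic Regulator (LQR) problem when the policy class contains the optimal policy of every discount factor. We study the method without this hypothesis, for single-input static output feedback. We first give a three-state example in which the class contains the undiscounted optimum and no schedule stabilizes the plant. We then show that any polynomial landscape can be programmed into the discounted cost of a delay line. We finally prove that deciding whether the path of nondegenerate local minima starting at discount zero reaches discount one is PSPACE-complete, for data written in binary.

The hard instances come with a known stabilizing gain. Consider any run that descends continuously to a critical point at each stage and uses a discount factor in a fixed interval $[\beta,1-\beta]$. It reaches the best policy in the class if a given polynomial-space machine accepts, and it fails to stabilize the plant otherwise.

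## 1. Introduction

A control problem with a short horizon is usually easier than one with a long horizon. This suggests solving the problem at discount factor $\gamma=0$ and then raising $\gamma$ in stages, each stage starting from the preceding solution. Chen and Agazzi [7] analyzed this homotopy for the LQR with policies that are linear combinations of Lipschitz features. They proved that a suitable schedule leads from any initial policy to the global optimum, even in classes where policy gradient at a fixed discount can be trapped.

Their theorem assumes that the class contains the optimal policy for *every* $\gamma$. The path to be followed is then the Riccati path, which is known to be continuous. A general class offers no such path in advance, and the algorithm follows whichever local minimum grows out of the myopic solution. Two questions therefore determine the scope of the method: where does this minimum go, and what does it cost to follow it? Quantitative bounds are among the problems left open in [7].

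We answer both questions in the worst case, for a linear controller with one input that measures only part of the state. The local minimum can carry out an arbitrary polynomial-space computation as $\gamma$ increases. The result of that computation decides whether the method finds the optimum or fails to stabilize the plant.

### 1.1. Related Works

With full state feedback, policy gradient converges globally from a stabilizing gain [10]. Lamperski [18] and Perdomo, Umenberger and Simchowitz [20] used an increasing discount factor to find such a gain.

With restricted feedback, the set of stabilizing gains can be disconnected and the cost can have spurious local minima [9, 13]. The closest work on homotopies in this setting is by Feng and Lavaei [14]. They study damping, the continuous-time analogue of discounting, in decentralized control, and observe that it merges local optima.

Stabilization with constrained gains is NP-hard [5]. NP-hardness for unconstrained static output feedback was proved recently [2, 3]. These results concern the design problem. They do not determine what a particular method does with unlimited time, or on instances whose solution is already known.

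Our main theorem is modeled on results about the output of specific algorithms. Such problems are PSPACE-complete for homotopy methods for fixed points and Nash equilibria [15] and for simplex pivoting rules [1, 12]. See [11] for the complexity of gradient descent on functions given by circuits. Here the objective must be the cost of a linear system with a single feedback loop, and the homotopy parameter must be its discount factor.

We use reversible simulation [4, 19, 21] in the iterated form studied by Eppstein [8]. The idea of creating an exponentially winding valley by repeated angle doubling comes from Nesterov's Chebyshev–Rosenbrock function [16].

### 1.2. Contributions

All results concern single-input systems with linear features.

- We show that containing the undiscounted optimum is not enough. In a three-state example with this property, every schedule fails (Proposition 3.1).
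- We prove an exact identity that makes a prescribed polynomial in the gains and the discount factor the dominant gain-dependent term of an LQR cost. The construction has polynomial size when the degree in the gains is fixed (Theorem 3.2).
- We prove that deciding whether the homotopy path reaches $\gamma=1$ is PSPACE-complete. On the hard instances, the outcome is the same for all continuous descent methods and all schedules that visit a fixed intermediate range of discount factors (Theorem 3.3 and Corollary 3.4).
- For the same methods and schedules, we give instances on which the algorithm succeeds only after travelling a distance exponential in the number of parameters (Corollary 3.5). This bound needs no complexity assumption.

### 1.3. Organization

Section 2 defines the problem and the algorithm. Section 3 states the results and explains the constructions. Section 4 discusses their scope. Complete proofs are in Appendices A, B and C.

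## 2. Preliminaries and Background

### 2.1. The Linear-Quadratic Regulator

We consider a controllable system $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R$. Policies have the form

$$u_t=\pi_\theta(x_t)=\sum_{j=1}^d\theta_jf_j(x_t),\qquad \theta\in\mathbb R^d,$$

where the features $f_j$ are linear. This is static output feedback with measurements $f_1,\dots,f_d$ and an unconstrained gain. Write $\pi_\theta(x)=K_\theta x$ and $A_\theta=A+BK_\theta$. For $\gamma\in[0,1]$, the cost is

$$C_\gamma(\theta)=\mathbb E_{x_0\sim\rho_0}\sum_{t\ge0}\gamma^t\big(x_t^{\mathsf T}Qx_t+Ru_t^2\big).$$

We assume $Q\succ0$, $R>0$ and $\Sigma=\mathbb E\,x_0x_0^{\mathsf T}\succ0$. The cost is then finite exactly when $\gamma\operatorname{spr}(A_\theta)^2<1$, where $\operatorname{spr}$ is the spectral radius. In that case

$$C_\gamma(\theta)=\operatorname{tr}(P\Sigma),\qquad P=Q+RK_\theta^{\mathsf T}K_\theta+\gamma A_\theta^{\mathsf T}PA_\theta. \tag{2.1}$$

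We call $\theta$ *stabilizing* if $\operatorname{spr}(A_\theta)<1$. The optimal state-feedback gain is denoted by $K_\gamma^*$.

### 2.2. Policy Gradient Methods

A *descent* for $C_\gamma$ is a continuous curve along which $C_\gamma$ is finite and nonincreasing, and which converges to a critical point of $C_\gamma$.

The policy gradient flow used in [7] is a descent from any point of finite cost. Indeed, sublevel sets are compact and the cost is analytic near them, so Łojasiewicz's theorem gives convergence. The definition also covers preconditioned flows and linearly interpolated small gradient steps, whenever they converge to a critical point.

A *schedule* is a sequence $0=\gamma_0<\gamma_1<\dots<\gamma_N=1$.

> **Algorithm 1 (discount homotopy [7]).** Start from any $\theta$. For $\gamma=\gamma_0,\dots,\gamma_N$, replace $\theta$ by the endpoint of a descent for $C_\gamma$ from $\theta$. If $C_\gamma(\theta)=\infty$ at the start of a stage, the algorithm *breaks down*.

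Fix a rational $\beta\in(0,1/2)$, as small as desired. A schedule is *gradual* if it has a term in $[\beta,1-\beta]$. A statement about all gradual schedules includes those chosen adaptively.

## 3. Main Results

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $x^{(i)}$ for the $i$th coordinate of a state, and $e_i$ for the standard basis vectors. Gradients and Hessians are taken in $\theta$.

The convergence theorem of [7] rests on two hypotheses.

**Assumption 1.** No nontrivial linear combination of the features vanishes identically.

**Assumption 2.** The span of the features contains $K_\gamma^*$ for every $\gamma\in[0,1]$.

We keep Assumption 1 and drop Assumption 2. Then $C_0$ is a strictly convex quadratic with minimizer $0$, so the first stage always returns $\theta=0$.

The *homotopy branch* is the connected component of $(0,0)$ in

$$\{(\gamma,\theta):\ \gamma\in[0,1],\ C_\gamma(\theta)<\infty,\ \nabla C_\gamma(\theta)=0,\ \nabla^2C_\gamma(\theta)\succ0\}. \tag{3.1}$$

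By the implicit function theorem, it is the graph of an analytic curve over an interval of discount factors.

### 3.1. Counterexample with a Realizable Optimum

Assumption 2 always holds at $\gamma=0$, since $K_0^*=0$. Its natural weakening is to require it only at $\gamma=1$. Consider

$$A=\begin{pmatrix}2&1&0\\0&2&1\\0&0&2\end{pmatrix},\qquad B=e_3,\qquad Q=\varepsilon I,\qquad R=1,\qquad \rho_0=\mathcal N(0,I),$$

with the single feature $f_1(x)=K_1^*x$. The parameter $\theta=1$ is optimal at $\gamma=1$ among all state-feedback policies.

**Proposition 3.1.** *For all sufficiently small $\varepsilon>0$, Algorithm 1 breaks down on this problem for every initialization, schedule and choice of descents. No stage returns a stabilizing gain.*

The optimal gain is stabilizing, but a small multiple of it increases the spectral radius. Since control is expensive, the algorithm stays near $0$ at small discounts. By the time control becomes necessary, a region of infinite cost separates it from the optimum. The proof is in Appendix A.

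### 3.2. Universality and Hardness Results

The *delay line* of length $2J$ is the system

$$x^{(1)}_{t+1}=u_t,\qquad x^{(i+1)}_{t+1}=x^{(i)}_t\quad(1\le i<2J).$$

**Theorem 3.2 (Universality).** *Let $F(\theta,\gamma)$ be a polynomial with rational coefficients and degree at most $D\ge1$ in $\theta\in\mathbb R^d$. Let $s>0$ and $\varepsilon\in(0,1)$ be rational. There exist integers $J$ and $L\ge1$, distinct positions $\ell_1,\dots,\ell_d\in\{2,\dots,J\}$, a rational symmetric matrix $Q$ with $\|Q-I\|\le\varepsilon$, a rational vector $v$ and a polynomial $c$ with the following property.*

*For the delay line with $R=1$, features $f_j(x)=s\,x^{(\ell_j)}$ and initial law $\mathcal N(e_1+\Lambda v,I)$, the cost satisfies*

$$C_\gamma(\theta)=\Lambda^2c(\gamma)+\Lambda\gamma^LF(\theta,\gamma)+C^0_\gamma(\theta) \tag{3.2}$$

*for all $\theta,\gamma,\Lambda$. Here $C^0$ is the cost for $\Lambda=0$.*

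*For fixed $D$, the construction takes polynomial time in the dense encoding of the input. The integers $J,L,\ell_j$ do not depend on $s$.*

*The identity remains valid if we append states that are driven only by themselves and by $x^{(J)}$, have initial mean zero, and have their own diagonal block in $Q$. Linear functions of these states may be added to the features.*

A pulse circulating through the feedback loop produces monomials in $\theta$, and suitable delays place them at different positions of the line. A second pulse, of size proportional to $\Lambda$, travels through the unmeasured half. Off-diagonal entries of $Q$ multiply the two pulses at prescribed times. These products can have either sign, while the square of the large pulse does not depend on $\theta$.

We now state the main result. All numerical data are written in binary.

**Theorem 3.3 (The Homotopy Simulates Polynomial Space).** *Fix $\beta$ and a language $\mathcal L$ in PSPACE. From an input word one can construct in polynomial time:*

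- *a controllable single-input LQR with rational data, $R=1$, $\|Q-I\|\le1/2$ and a Gaussian initial law with identity covariance;*
- *linear features satisfying Assumption 1;*
- *a rational stabilizing parameter $\theta^\circ$.*

*These have the following properties.*

1. *The cost $C_1$ has a unique global minimizer $\theta^\sharp$ in $\mathbb R^d$. Every descent for $C_1$ from $\theta^\circ$ ends at $\theta^\sharp$.*
2. *If the word is in $\mathcal L$, the homotopy branch reaches $\gamma=1$. Algorithm 1 returns $\theta^\sharp$ for every initialization, gradual schedule and choice of descents.*
3. *If the word is not in $\mathcal L$, the branch does not reach $\gamma=1$ and every such run breaks down. None of its stages with $\gamma\ge\beta$ returns a stabilizing gain.*

The proof, in Appendix C, has three steps.

1. We encode bits as square roots of $1$. A gate flips a bit by moving its square once around the origin. Repeated squaring produces a clock that applies a reversible circuit exponentially often along one smooth curve.
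2. We turn this curve into a valley of a polynomial of degree six and place that polynomial in an LQR cost using Theorem 3.2.
3. We attach an unstable three-state system whose feedback gain receives the answer. Near $\gamma=1$, a hyperplane of infinite cost separates the two answers, and only one side contains stabilizing gains.

**Corollary 3.4.** *For single-input problems with rational $A,B,Q,R,\Sigma$ and rational linear features satisfying Assumption 1, deciding whether the homotopy branch reaches $\gamma=1$ is PSPACE-complete.*

**Corollary 3.5.** *For every $k\ge1$ there is an instance of size polynomial in $k$, with $d=2k+13$ parameters, on which every run with a gradual schedule returns the global minimizer of $C_1$. After the initial stage, every such run stays in $[-100,100]^d$ and traces a curve of length at least $2^k$.*

## 4. Discussion and Conclusion

Under Assumption 2, the discount homotopy converts a global problem into a sequence of local ones. Our instances show that such a conversion need not make a problem easy. The minimum being followed can be nondegenerate, vary analytically and end at the optimum, while taking an exponentially long route. Predicting whether it arrives is as hard as any problem in PSPACE, even when a point in the basin of the optimum is supplied.

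**Limitations.** These are worst-case results. The hard instances use numbers of exponential magnitude and unstable poles exponentially close to the unit circle. Their state dimension is a polynomial of high degree in the input size. The conclusions about Algorithm 1 require continuous descents run to a critical point, so they do not cover restarts, injected noise or large steps. The unrestricted optimum $K_1^*$ belongs to the class in Proposition 3.1, but we do not claim this in Theorem 3.3.

**Future Work.** It remains open whether PSPACE-hardness persists with polynomially bounded numerical data, or when the class contains $K_1^*$. Our constructions also leave open the behavior of the homotopy for controllers with memory.

## Appendix A. Proofs for the Counterexample

We begin with a local estimate that is also used in Appendix C.

**Lemma A.1.** *Suppose that $0\prec c_1I\preceq\nabla^2\Phi\preceq c_2I$ on the closed ball of radius $r$ about $\theta_c$, and that*

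$$\|\nabla\Phi(\theta_c)\|\le c_1\eta,\qquad 0<\eta\le\tfrac r5\sqrt{c_1/c_2}.$$

*Then $\Phi$ has exactly one critical point in the ball. It minimizes $\Phi$ on the ball and lies within $\eta$ of $\theta_c$. Every descent starting within $2\eta$ of $\theta_c$ stays in the ball and ends at this point.*

*Proof.* At distance $t$ from the center, the outward radial derivative is at least $c_1(t-\eta)$. Hence the minimizer is within $\eta$ of the center. It is the only critical point by strict convexity.

At the start of the descent, $\Phi$ exceeds this minimum by at most $9c_2\eta^2/2$. On the boundary, the excess is at least $c_1(r-\eta)^2/2$, which is larger. ∎

*Proof of Proposition 3.1.* In the expensive-control limit, the optimal closed-loop poles tend to the reflections of the unstable open-loop poles in the unit circle [17, Chapter 6]. Thus the characteristic polynomial $\chi_\varepsilon$ of $A+BK_1^*$ tends to $(\lambda-\frac12)^3$ as $\varepsilon\to0$. For a controllable single-input system, the gain is an affine function of this polynomial. Hence $K_1^*$ tends to a limit $K^0\ne0$, and

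$$\det(\lambda I-A_\theta)=(1-\theta)(\lambda-2)^3+\theta\chi_\varepsilon(\lambda).$$

Since $|\chi_\varepsilon(0)|<1$, every $\theta\le1/9$ satisfies $|\det A_\theta|\ge8(1-\theta)-|\theta|\ge7$. No such $\theta$ is stabilizing.

At $\theta=1/9$, the limiting polynomial has a root determined by $(\lambda-2)/(\lambda-\frac12)=\frac12e^{\mathrm i\pi/3}$. This root has $|\lambda|^2=19/4>9/2$. Therefore, for small $\varepsilon$,

$$C_\gamma(1/9)=\infty\qquad\text{for all }\gamma\ge2/9. \tag{A.1}$$

For $\gamma\le2/9$ we have $\gamma\operatorname{spr}(A)^2\le8/9$. On this range the cost is jointly smooth in $\gamma$, $\varepsilon$ and the gain, for gains near zero. In the limit $\varepsilon=0$ it equals $\theta^2\,\mathbb E\sum_t\gamma^t(K^0x_t)^2$. At $\theta=0$, this has first derivative zero and second derivative at least $2\|K^0\|^2$.

For small $\varepsilon$, Lemma A.1 therefore applies at $\theta_c=0$, with $r<1/9$ and constants independent of $\gamma\in[0,2/9]$. By induction, all stages with $\gamma\le2/9$ end below $1/9$. By (A.1), no later descent reaches $1/9$. All outputs are thus non-stabilizing, and the algorithm breaks down at or before $\gamma=1$. ∎

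## Appendix B. Proof of Universality

*Proof of Theorem 3.2.* Write

$$F(\theta,\gamma)=\sum_{|\alpha|\le D}\ \sum_{h=0}^{D'}F_{\alpha,h}\,\theta^\alpha\gamma^h.$$

**Delays.** Set

$$b=Dd^D+1,\qquad \ell_j=b^D+\sum_{i=1}^Dj^ib^{i-1},\qquad L=(D+1)b^D,\qquad J=L+D'+1.$$

If $|\alpha|\le D$, the base-$b$ digits of $\alpha\cdot\ell$ are $|\alpha|$ and the power sums $\sum_j\alpha_jj^i$ for $1\le i\le D$. By Newton's identities these determine $\alpha$. Moreover, $\alpha\cdot\ell<L$ when $|\alpha|\le D$, whereas $\alpha\cdot\ell\ge L$ when $|\alpha|>D$.

**The small pulse.** Let $x'_t$ be the trajectory for $\Lambda=0$. Let $y_t$ be the mean of its first coordinate, with $y_t=0$ for $t<0$. Coordinate $i$ of $x'_t$ then has mean $y_{t+1-i}$. Any appended states have mean zero through time $J-1$, so

$$y_0=1,\qquad y_t=s\sum_j\theta_jy_{t-\ell_j}\quad(1\le t\le J).$$

Expanding the recursion gives one term for each ordered list of delays with sum $t$. By the choice of delays,

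$$y_{\alpha\cdot\ell}=\frac{|\alpha|!}{\alpha!}\,s^{|\alpha|}\theta^\alpha\qquad(|\alpha|\le D). \tag{B.1}$$

**The cost matrix.** Define $Z$ by

$$Z_{J+1+L+h,\ L+h+1-\alpha\cdot\ell}=\frac{\alpha!\,F_{\alpha,h}}{2\,|\alpha|!\,s^{|\alpha|}},$$

with all other entries zero. Its nonzero entries lie in rows $J+1,\dots,2J$ and columns $1,\dots,J$. Choose a rational $\varepsilon'>0$ with $2\varepsilon'\sum_{i,j}|Z_{ij}|\le\varepsilon$, and put

$$Q=I+\varepsilon'(Z+Z^{\mathsf T}),\qquad v=e_{J+1}/\varepsilon'.$$

**The large pulse.** Neither the features nor the appended states read positions $J+1,\dots,2J$ of the line. The control is therefore independent of $\Lambda$, and

$$x_t=x'_t+(\Lambda/\varepsilon')\,e_{J+1+t}\quad(t<J),\qquad x_t=x'_t\quad(t\ge J).$$

The square of the added pulse contributes $\Lambda^2c(\gamma)$, where $c(\gamma)=(\varepsilon')^{-2}\sum_{t<J}\gamma^t$.

In the cross term, the identity part of $Q$ contributes nothing, because coordinate $J+1+t$ of $x'_t$ has mean $y_{-J}=0$. The relevant rows of $Z^{\mathsf T}$ vanish. By (B.1), the remaining contribution is

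$$2\Lambda\sum_{\alpha,h}\gamma^{L+h}Z_{J+1+L+h,\ L+h+1-\alpha\cdot\ell}\;y_{\alpha\cdot\ell}=\Lambda\gamma^LF(\theta,\gamma).$$

This proves (3.2), including when both costs are infinite. For fixed $D$, all dimensions and bit lengths are polynomial. ∎

## Appendix C. Proofs of Hardness of the Homotopy Algorithm

Lemma C.1 reduces acceptance to the iteration of a reversible circuit. Lemmas C.2 and C.3 turn the circuit into a polynomial valley. Lemma C.4 analyzes the attached unstable system. We then combine them using (3.2).

We write $2^{\mathrm{poly}}$ for a bound $2^{q(S)}$, where $S$ is the input size and $q$ is a polynomial independent of the input. Such bounds can be written down in polynomial time. Only a fixed number of constants are chosen in succession, so their bit lengths remain polynomial.

### C.1. Reversible Circuits

A *gate* flips a target bit if all its control bits equal $1$. It has at most two controls, both different from the target. We use two standard facts.

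- Every language in PSPACE is decided in polynomial space by a machine with an injective successor map on configurations [4, 19].
- A permutation computable in polynomial time together with its inverse has a polynomial-time constructible circuit of gates, using auxiliary bits that start and end at zero [4, 21].

**Lemma C.1.** *From an input word one can construct in polynomial time a circuit $\sigma$ and a polynomially bounded integer $k$ with the following property. The string $\sigma^{2^k}(0)$ is zero if the word is in $\mathcal L$, and has exactly one nonzero bit otherwise.*

*Proof.* Restrict the reversible machine to its space bound. Add a direction bit, and reverse direction whenever no move is available. This gives a permutation of the configurations.

Let $T=2^{\mathrm{poly}}$ bound the running time. Add a counter, modulo a power of two exceeding $T$, that counts visits to accepting halting configurations. After $T$ steps it is nonzero exactly when the word is accepted.

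Now add a flag and a clock modulo $2^k>2T$. According to the clock, perform $T$ steps, flip the flag if the counter is zero, undo the $T$ steps, and then idle. Each clock tick applies one fixed permutation, computable in polynomial time together with its inverse. After $2^k$ ticks only the flag can have changed. Conjugating by uncontrolled gates makes the initial string zero. ∎

We call the two cases *accepting* and *rejecting*.

### C.2. A Polynomial Valley

Let $\sigma$ have $\nu$ bits and $g\ge1$ gates, numbered in order of application. Gate $j$ has target $q_j$ and control set $S_j$. Encode the bits $0$ and $1$ by $\zeta_q=1$ and $\zeta_q=-1$, and put

$$G_j(\zeta)=\prod_{q\in S_j}\frac{1-\zeta_q}{2},\qquad \Delta=4000g.$$

Consider a real variable $z$ and complex variables

$$w=(\xi_0,\dots,\xi_{k+2},\ v_1,\dots,v_g,\ \zeta_1,\dots,\zeta_\nu,\ \kappa).$$

With $\xi=\xi_{k+2}$, let $p(z,w)=0$ denote the system

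$$(1-\mathrm iz)\,\xi_0=1+\mathrm iz,\qquad \xi_{l+1}=\xi_l^2\quad(0\le l\le k+1), \tag{C.1}$$

$$\big(2\mathrm i-j\Delta(1-\xi)\big)v_j=-2\mathrm i(1-\xi), \tag{C.2}$$

$$\zeta_q^2=1+\sum_{j:\,q_j=q}v_jG_j(\zeta), \tag{C.3}$$

$$\kappa=z\Big(10-\frac{101}{20}\sum_q(1-\zeta_q)\Big). \tag{C.4}$$

The map $p$ has degree at most three. Let $\bar w(0)$ be the solution at $z=0$ with all $\xi_l=1$, $v=0$, all $\zeta_q=1$ and $\kappa=0$. Let $w^\circ$ be the solution at $z=1$ with all $\zeta_q=1$. It has rational real and imaginary parts, with $v=0$ and $\kappa=10$.

**Lemma C.2.** *The solution $\bar w(0)$ continues to a smooth solution $\bar w(z)$ for all real $z$. Its $\zeta$-coordinates at $z=1$ encode $\sigma^{2^k}(0)$. On this curve for $|z|\le4$, and at $(1,w^\circ)$, the coordinates are polynomially bounded and $\|(\partial_wp)^{-1}\|\le2^{\mathrm{poly}}$.*

*Proof.* Equation (C.1) gives

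$$\xi=\exp\big(\mathrm i\,2^{k+3}\arctan z\big).$$

Thus $\xi$ makes $2^k$ revolutions as $z$ goes from $0$ to $1$. Parametrize one revolution by $\xi=(t-\mathrm i)/(t+\mathrm i)$, with $t$ running from $-\infty$ to $\infty$. Equation (C.2) becomes

$$v_j=\frac{-2\mathrm i}{t-j\Delta+\mathrm i},\qquad 1+v_j=\frac{t-j\Delta-\mathrm i}{t-j\Delta+\mathrm i}.$$

The coefficient of $v_j$ in (C.2) has modulus $2|t-j\Delta+\mathrm i|/|t+\mathrm i|\ge2/(1+j\Delta)$.

Let $I_j$ be the interval on which $j\Delta$ is a nearest point to $t$ among $\Delta,\dots,g\Delta$. On $I_j$,

$$|v_j|\le2,\qquad \sum_{j'\ne j}|v_{j'}|\le4g/\Delta=10^{-3}.$$

Take any solution of (C.3) on $I_j$ with $\|\zeta\|_\infty\le2$. Then every $|G_{j'}|\le9/4$, so each $\zeta_q$ with $q\ne q_j$ is within $0.00225$ of $\pm1$. Consequently $G_j$ is within $0.003$ of $0$ or $1$. In these two cases, respectively,

$$|\zeta_{q_j}^2-1|\le0.01\qquad\text{or}\qquad|\zeta_{q_j}^2-(1+v_j)|\le0.01. \tag{C.5}$$

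In particular, every $|\zeta_q|$ lies in $[0.99,1.01]$.

The Jacobian of (C.3) in $\zeta$ has the form $X-Y-Y'$. Here $X=\operatorname{diag}(2\zeta_q)$, the matrix $Y$ comes from gate $j$, and $Y'$ comes from the other gates. We have $\|Y\|_\infty\le2.02$ and $\|Y'\|_\infty\le0.002$. The matrix $Y$ has at most one nonzero row and has zero diagonal. Therefore

$$(X-Y)^{-1}=X^{-1}+X^{-1}YX^{-1}$$

has $\infty$-norm at most $1.1$, and $\|(X-Y-Y')^{-1}\|_\infty\le2$. The implicit function theorem and the bound $\|\zeta\|_\infty\le1.01$ give continuation for all real $z$.

While $t$ traverses $I_j$, the non-target bits keep their rounded values. In the first case of (C.5), the target does too. In the second case, $1+v_j$ goes once around the unit circle, starting and ending within $10^{-3}$ of $1$. The continuous square root $\zeta_{q_j}$ therefore changes its rounded sign.

Traversing $I_j$ thus applies gate $j$, and one revolution applies $\sigma$. At the end of a revolution $v=0$, so the encoding is exact.

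Finally, $\partial_wp$ is block triangular in the order (C.1)–(C.4). At the stated points, its entries and the inverses of its diagonal blocks are polynomially bounded. Forward substitution bounds its inverse by $2^{\mathrm{poly}}$. ∎

Let $\theta\in\mathbb R^d$ list $z$ and the real and imaginary parts of $w-\bar w(0)$, ordered so that $\theta_1=z$ and $\theta_d=\operatorname{Re}\kappa$. Let $\bar\theta(z)$ and $\theta^\circ$ correspond to $(z,\bar w(z))$ and $(1,w^\circ)$. Then $\bar\theta(0)=0$, $\theta_d^\circ=10$, and

$$\bar\theta(1)=\theta^\circ\ \text{ if accepting},\qquad \bar\theta(1)_d=-\tfrac1{10}\ \text{ if rejecting}. \tag{C.6}$$

For a weight $W\ge1$ and $\tau\in[0,1]$, define

$$F_\tau(\theta)=(z-\tau)^2+W\|p(z,w)\|^2.$$

This polynomial has degree at most six. At every solution of $p=0$,

$$F_\tau=(z-\tau)^2,\qquad \|\nabla F_\tau\|=2|z-\tau|. \tag{C.7}$$

**Lemma C.3.** *There are integers $W,M\le2^{\mathrm{poly}}$ and a compact set $\mathcal T$ such that the following hold for all $\tau\in[0,1]$.*

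- *(a) We have $\|\bar\theta'(\tau)\|\le M$, $\|\theta^\circ\|\le M$, and $\|\theta\|\le M$ on $\mathcal T$. The ball of radius $1/M$ about $\bar\theta(\tau)$ lies in $\mathcal T$.*
- *(b) We have $F_\tau\ge4$ on $\partial\mathcal T$.*
- *(c) We have $\|\theta-\bar\theta(\tau)\|\le M\|\nabla F_\tau(\theta)\|$ on $\mathcal T$.*
- *(d) We have $M^{-1}I\preceq\nabla^2F_\tau\preceq MI$ within distance $1/M$ of $\bar\theta([0,1])\cup\{\theta^\circ\}$.*
- *(e) If $F_1(\theta)\le M^{-4}$ and $\theta_d>0$, then $\|\theta-\theta^\circ\|\le1/M$.*

*These statements remain true when $M$ is increased.*

*Proof.* Regard $p$ as a real map. Lemma C.2 and Taylor's formula give an integer $M_0$ with $2\le M_0\le2^{\mathrm{poly}}$ such that, on

$$\mathcal T=\{|z|\le4,\ \|w-\bar w(z)\|\le1/M_0\},$$

we have

$$\|(\partial_wp)^{-1}\|,\ \|\partial_zp\|,\ \|\bar w'\|\le M_0,\qquad \|p\|\ge\|w-\bar w(z)\|/M_0.$$

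Take $W=4M_0^4$. Then (b) holds, and (a) holds for large enough $M$.

For (c), we have $\|\nabla_wF_\tau\|\ge2W\|p\|/M_0$, which bounds $\|w-\bar w(z)\|$. The vector $(1,-(\partial_wp)^{-1}\partial_zp)$ lies in the kernel of the derivative of $p$ and has norm at most $2M_0^2$. The derivative of $F_\tau$ along it is $2(z-\tau)$, so $|z-\tau|\le M_0^2\|\nabla F_\tau\|$. These two bounds and $\|\bar w'\|\le M_0$ give (c).

At a zero of $p$, we have $\nabla^2F_\tau\succeq2V^{\mathsf T}V$, where $V$ is the Jacobian of $(z,w)\mapsto(z,p)$. At the points in (d), Lemma C.2 gives $\|V^{-1}\|\le2^{\mathrm{poly}}$. The second and third derivatives of $F_\tau$ are bounded by $2^{\mathrm{poly}}$ nearby. This proves (d).

For (e), suppose $F_1\le\epsilon^2$ with $\epsilon\le2^{-\mathrm{poly}}$ sufficiently small. Then $|z-1|\le\epsilon$, and each equation holds up to $\epsilon$. Solving (C.1) and (C.2) in order shows that the $\xi_l$ and $v_j$ are within $2^{\mathrm{poly}}\epsilon$ of their values in $w^\circ$.

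If $\|\zeta\|_\infty>2$, equation (C.3) would give

$$\|\zeta\|_\infty^2\le1+\epsilon+\|\zeta\|_\infty^2\sum_j|v_j|,$$

which is impossible. Hence every $\zeta_q$ is within $2^{\mathrm{poly}}\epsilon$ of $\pm1$. If any sign were negative, (C.4) would give $\theta_d\le-1/10+2^{\mathrm{poly}}\epsilon<0$. Thus $\|\theta-\theta^\circ\|\le2^{\mathrm{poly}}\epsilon$. Take $\epsilon=M^{-2}$ with $M$ large enough. ∎

### C.3. The Plant

Define

$$a(\mu)=\mu(\mu^2-2\mu+2),\qquad m(\mu)=\mu^2+\mu+5.$$

Direct expansion gives

$$(a+10m)(\mu)=\mu^3+8\mu^2+12\mu+50,$$

$$\big(a-\tfrac1{10}m\big)(\mu+1)=\mu^3+0.9\mu^2+0.7\mu+0.3.$$

Both cubics have all roots in the open left half-plane by the Routh–Hurwitz criterion, since $96>50$ and $0.63>0.3$. By continuity of roots, there is an absolute constant $\varrho\in(0,1/2)$ such that, for complex $\hat\kappa$, every root $\mu$ of $a+\hat\kappa m$ satisfies

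$$\operatorname{Re}\mu\le-2\varrho\ \text{ if }|\hat\kappa-10|\le\varrho,\qquad \operatorname{Re}\mu\le1-2\varrho\ \text{ if }|\hat\kappa+\tfrac1{10}|\le\varrho. \tag{C.8}$$

Increase $M$ so that $M\ge\max(40,2/\varrho)$, and set $\eta=1/(10M^2)$. Choose an integer $E=O(\log M)$ with $2(1-\beta)^E\le\eta/(4M)$, and put

$$\tau(\gamma)=1-(1-\gamma)^E.$$

Apply Theorem 3.2 to $F(\theta,\gamma)=F_{\tau(\gamma)}(\theta)$, with $D=6$ and $\varepsilon=1/2$. Append a state $\psi\in\mathbb R^3$ with dynamics

$$\psi_{t+1}=(I+\delta A_c)\psi_t+e_3\,x_t^{(J)},\qquad A_c=\begin{pmatrix}0&1&0\\0&0&1\\0&-2&2\end{pmatrix}.$$

Give it an independent standard Gaussian initial value and an identity cost block. Replace the last feature by

$$f_d=s\,x^{(\ell_d)}-\delta\big(5\psi^{(1)}+\psi^{(2)}+\psi^{(3)}\big).$$

The features are independent because they read distinct positions of the line.

The plant is controllable by the eigenvector test. A left eigenvector with eigenvalue $0$ has zero $\psi$-part, since $I+\delta A_c$ is invertible, and is then a multiple of $e_1$. Any other left eigenvector has a $\psi$-part that is a left eigenvector of $A_c$, whose third entry is nonzero. Its entries at positions $J,J-1,\dots,1$ are then nonzero. Thus no left eigenvector annihilates $B=e_1$.

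**Lemma C.4.** *One can choose rational $s,\delta\ge2^{-\mathrm{poly}}$, with $\delta\le s/6$ and $\gamma_\dagger:=(1+\delta)^{-2}>1-\beta$, such that:*

- *(a) No $\theta$ with $\theta_d\le0$ is stabilizing.*
- *(b) If $\theta_d=0$ and $\gamma\ge\gamma_\dagger$, then $C_\gamma(\theta)=\infty$.*
- *(c) If $\|\theta\|\le2M$, then $\operatorname{spr}(A_\theta)\le1+\beta/4$. For such $\theta$, the bound improves to $1-\varrho\delta$ when $|\theta_d-10|\le1/M$, and to $1+\delta-\varrho\delta$ when $|\theta_d+\frac1{10}|\le1/M$.*

*Proof.* Put $\mu=(\lambda-1)/\delta$ and $h(\lambda)=s\sum_j\theta_j\lambda^{-\ell_j}$. Since $(\mu I-A_c)^{-1}e_3=(1,\mu,\mu^2)^{\mathsf T}/a(\mu)$, the matrix determinant lemma gives

$$\det(\lambda I-A_\theta)=\lambda^{2J}\delta^3\Big[a(\mu)\big(1-h(\lambda)\big)+\theta_d\,\lambda^{-J}m(\mu)\Big].$$

At $\lambda=1$ this equals $5\delta^3\theta_d$. A real monic polynomial with all roots in the open unit disc is positive at $1$, which proves (a).

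If $\theta_d=0$, then $1+\delta(1+\mathrm i)$ is an eigenvalue. Its modulus exceeds $1+\delta$, which proves (b).

For (c), choose $s$ so that $|h(\lambda)|\le\varrho/100$ whenever $\|\theta\|\le2M$ and $|\lambda|\ge1/2$. For an eigenvalue with $|\lambda|\ge1/2$, the number $\mu$ is a root of $a+\hat\kappa m$, where

$$\hat\kappa=\frac{\theta_d\,\lambda^{-J}}{1-h(\lambda)},\qquad|\hat\kappa|\le4M2^J.$$

Cauchy's root bound gives $|\mu|\le3+5|\hat\kappa|\le23M2^J$. A sufficiently small $\delta\ge2^{-\mathrm{poly}}$ therefore ensures

$$|\lambda-1|\le\beta/4,\qquad|\lambda^{-J}-1|\le\varrho/100.$$

This proves the first bound. In the two special cases, $|\theta_d|\le11$ and hence $|\hat\kappa-\theta_d|\le\varrho/2$. So (C.8) applies, and $|\mu|\le60$. The remaining bounds follow for $\delta\le\varrho/1800$ from

$$|1+\delta\mu|\le1+\delta\operatorname{Re}\mu+\delta^2|\mu|^2/2.\qquad∎$$

### C.4. Proof of Theorem 3.3

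Let $\hat\gamma=1$ in the accepting case and $\hat\gamma=\gamma_\dagger$ in the rejecting case. Consider the three regions

$$\{\theta\in\mathcal T,\ \gamma\le1-\beta\},\qquad\{\|\theta-\bar\theta(1)\|\le1/M,\ \gamma\le\hat\gamma\},\qquad\{\|\theta-\theta^\circ\|\le1/M,\ \gamma\le1\}.$$

By (C.6) and Lemma C.4(c), on all three we have

$$1-\gamma\operatorname{spr}(A_\theta)^2\ge\min(\beta/4,\varrho\delta/2).$$

In particular, $\theta^\circ$ is stabilizing. The same lower bound holds for the moduli of the eigenvalues of $I-\gamma A_\theta\otimes A_\theta$. Cramer's rule then bounds the inverse of this matrix by $2^{\mathrm{poly}}$.

Differentiating (2.1), we obtain $H\le2^{\mathrm{poly}}$ bounding $C^0$ and the norms of its derivatives in $(\theta,\gamma)$ up to order three on these regions. The same $H$ works in both cases and is independent of $\Lambda$. Set

$$\gamma_*=\min\Big(\beta,\ \frac{s^2\eta}{H},\ \frac{\eta}{2EM}\Big),\qquad\Lambda=M^4H\gamma_*^{-L}.$$

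This completes the construction. It takes polynomial time and does not use the answer of the computation.

For $\gamma\ge\gamma_*$, identity (3.2) shows that $C_\gamma$ is an increasing affine function of

$$\Phi_\gamma=F_{\tau(\gamma)}+\frac{C^0_\gamma}{\Lambda\gamma^L}.$$

The last term is nonnegative. On the three regions, its value, gradient and Hessian are bounded by $M^{-4}$. We follow an arbitrary run with a gradual schedule.

**Stages with $0\le\gamma\le\gamma_*$.** Up to a constant,

$$C_0^0(\theta)=s^2\|\theta\|^2+27\delta^2\theta_d^2.$$

The choices of $\delta$ and $\gamma_*$ give $s^2I\preceq\nabla^2C^0_\gamma\preceq5s^2I$ on the ball of radius $1/M$ about $0$, and $\|\nabla C_\gamma^0(0)\|\le s^2\eta$. By (C.7),

$$\|\nabla F_{\tau(\gamma)}(0)\|\le2E\gamma\le\eta/M.$$

Lemma A.1 therefore applies to $C_\gamma$ on this ball, with

$$c_1=s^2+\Lambda\gamma^L/M,\qquad c_2=5s^2+\Lambda\gamma^LM\le M^2c_1.$$

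By induction, each such stage stays in the ball and ends at its unique critical point $\theta_\gamma$. This point is within $\eta$ of $\bar\theta(0)$.

**Stages with $\gamma_*\le\gamma\le1-\beta$.** Apply Lemma A.1 to $\Phi_\gamma$ at $\bar\theta(\tau(\gamma))$, with

$$r=1/M,\qquad c_1=1/(2M),\qquad c_2=2M. \tag{C.9}$$

Its gradient condition holds because $M^{-4}\le\eta/(4M)$. We obtain a nondegenerate local minimum $\theta_\gamma$ within $\eta$ of the center. By Lemma C.3(c), every critical point of $\Phi_\gamma$ in $\mathcal T$ is within $M^{-3}$ of that center. Thus $\theta_\gamma$ is the only critical point in $\mathcal T$.

By induction, the stage starts within $\eta$ of some $\bar\theta(\tau')$ with $\tau'\in[0,1]$. At this starting point, $W\|p\|^2\le F_{\tau'}\le M\eta^2/2$. Hence

$$\Phi_\gamma\le(1+\eta)^2+M\eta^2/2+M^{-4}<4.$$

By Lemma C.3(b), the descent cannot leave $\mathcal T$. It ends at $\theta_\gamma$, however large the preceding increase of the discount was.

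**Stages with $1-\beta<\gamma\le\hat\gamma$.** For every $\gamma\in[\beta,\hat\gamma]$, the choice of $E$ gives

$$\|\nabla\Phi_\gamma(\bar\theta(1))\|\le2(1-\beta)^E+M^{-4}\le\eta/(2M).$$

Lemma A.1 applies at $\bar\theta(1)$ with the constants (C.9). Again call the resulting minimum $\theta_\gamma$.

The schedule has an earlier term $\gamma'\in[\beta,1-\beta]$. The output at any such term is within $\eta+M(1-\beta)^E\le2\eta$ of $\bar\theta(1)$. By induction, all subsequent stages up to $\hat\gamma$ stay in this ball and end at $\theta_\gamma$.

The three definitions of $\theta_\gamma$ agree on their overlaps by uniqueness. Uniqueness and the implicit function theorem also make $\gamma\mapsto\theta_\gamma$ continuous. It is therefore the homotopy branch on $[0,\hat\gamma]$.

**The global minimizer.** Lemma A.1 also applies to $\Phi_1$ at $\theta^\circ$, with the constants (C.9). Call the resulting point $\theta^\sharp$. Every descent from $\theta^\circ$ ends there.

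Suppose $C_1(\theta)\le C_1(\theta^\circ)$. Then $\theta$ is stabilizing, so $\theta_d>0$ by Lemma C.4(a). Moreover,

$$F_1(\theta)\le\Phi_1(\theta)\le\Phi_1(\theta^\circ)\le M^{-4}.$$

Lemma C.3(e) places $\theta$ in the ball on which $\theta^\sharp$ is the unique minimizer. This proves part 1.

**The accepting case.** Here $\hat\gamma=1$ and $\bar\theta(1)=\theta^\circ$. Both the branch and the run end at $\theta^\sharp$. This proves part 2.

**The rejecting case.** By (C.6), the last coordinate of $\theta_\gamma$ is negative for $\gamma\in[\beta,\gamma_\dagger]$. For $\gamma\ge\gamma_\dagger$, the entire hyperplane $\theta_d=0$ has infinite cost. Neither a later descent nor a continuation of the branch can meet it, so the last coordinate remains negative.

By Lemma C.4(a), none of these gains is stabilizing. The branch cannot reach $\gamma=1$, and the run breaks down at or before that stage. This proves part 3. ∎

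### C.5. Proofs of the Corollaries

*Proof of Corollary 3.4.* Hardness follows from Theorem 3.3. For membership we use Canny's theorem [6]: given a semialgebraic set defined by a quantifier-free formula in rational polynomials of bounded degree, one can decide in polynomial space whether two rational points lie in the same connected component.

The cost is finite exactly when the equation for $P$ in (2.1) has a positive definite solution. Introduce variables for $P$ and for its first and second derivatives in $\theta$. Equation (2.1) and its differentiated forms determine them uniquely, and the gradient and Hessian of the cost are linear in them.

Express positive definiteness of $P$ and of the Hessian by factorizations $U\operatorname{diag}(t_i)U^{\mathsf T}$, with $U$ unit lower triangular. Impose $t_i\ge0$ and $t_it_i'=1$, with further variables $t_i'$. Together with $\nabla C_\gamma=0$ and $0\le\gamma\le1$, this defines a closed semialgebraic set $\mathcal S$ of polynomial description size and bounded degree.

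The added variables are unique continuous functions of $(\gamma,\theta)$. Hence $\mathcal S$ is homeomorphic to (3.1), and its point above $(0,0)$ is rational.

The set $\mathcal S$ has finitely many components, all closed. The branch therefore reaches $\gamma=1$ exactly when this point is connected, within $\mathcal S\cup\{\gamma=1\}$, to a fixed rational point of the hyperplane $\{\gamma=1\}$. Canny's theorem decides this in polynomial space. ∎

*Proof of Corollary 3.5.* Apply the construction to the circuit with one bit and one uncontrolled gate. Since $k\ge1$, we have $\sigma^{2^k}(0)=0$, so this is the accepting case. There are $k+6$ complex variables, and hence $d=2k+13$.

By the proof of Theorem 3.3, the run stays in $\mathcal T$ after the initial stage. The bounds $|z|\le4$, $|\xi_l|=1$, $|v_1|\le2$ and $|\zeta_1|\le1.01$ on the central curve, together with (C.4), give $\mathcal T\subset[-100,100]^d$.

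The run moves from $z=0$ to $|z-1|\le\eta$. Throughout, $\xi$ stays within $1/2$ of $\exp(\mathrm i\,2^{k+3}\arctan z)$. Since $M\ge\|\bar\theta'(0)\|\ge2^{k+3}$, the argument of $\xi$ increases by at least $2\pi2^k-2$. As $|\xi|\ge1/2$, the curve has length at least $\pi2^k-1\ge2^k$. ∎
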